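# When a Correlation Filter Helps: Hit Rate and Same-Sample Prediction Error with Correlated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse translators for brain-to-image reconstruction often keep the voxels most correlated with a target feature and fit ridge regression to them. Otsuka, Nagano and Kamitani (2026) derived the limiting hit rate of this filter for independent inputs, equal weights and proportional dimensions. We prove a finite-sample version for correlated Gaussian inputs and arbitrary weights. It holds at every selection size and stays informative when the dimension is superpolynomial in the sample size. We then determine the prediction error in the proportional regime, for general well-conditioned covariance, when selection and fitting use the same sample. The answer differs from the formula obtained by inserting the hit rate into the usual ridge risk, which can misjudge the gain over the zero predictor by an arbitrarily large factor in either direction. Finally, we locate a sharp threshold. For independent inputs and a sufficiently sparse teacher with $s$ equal weights and noise variance $\sigma^2$, filtering can beat tuned ridge regression when $n/(s(1+\sigma^2))>2\log2$. Below this value it is strictly worse at every selection rate and penalty.

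## 1 Introduction

In brain-to-image reconstruction, a translator must learn to predict many image features from few recordings. An inexpensive way to cope is to rank the voxels by their correlation with each feature and regress on the leading ones (Shen et al., 2019). Two quantities describe how well this works: the fraction of relevant voxels retained, called the hit rate, and the error on new stimuli.

Otsuka et al. (2026) studied both in a student–teacher model. Their Theorem 1 gives the limiting hit rate, and their Corollary 1 converts a hit rate into a prediction error. Two difficulties remain. First, the theorem assumes independent inputs and identical nonzero weights, and their simulations depart from the theory when inputs are correlated. Second, the conversion treats the selected training inputs as independent of the residual. This is correct for a support chosen independently of the sample, but the filter chooses inputs because they agree with the training response.

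We resolve both difficulties for Gaussian data. Our contributions are:

1. a finite-sample hit-rate formula for general covariance, weights, dimension and selection size (Theorem 1);
2. the prediction error of the filter followed by ridge regression on the same sample, with a closed form for independent inputs (Theorem 2 and Corollary 2);
3. the exact number of samples per relevant input at which filtering starts to help a very sparse teacher (Theorem 3).

## 2 Preliminaries

Each output is fitted separately, so we describe a single output.

**Assumption 1 (Gaussian data).** The sample consists of $n\ge3$ independent copies of a centered Gaussian pair $(x,y)\in\mathbb R^d\times\mathbb R$ whose coordinates have variance one. We write
$$\Sigma=\operatorname{Cov}(x),\qquad L=\|\Sigma\|,\qquad c=\mathbb E[xy],\qquad \Gamma=\Sigma-cc^\top .$$

Matrix norms are operator norms unless marked otherwise. The *baseline teacher* of Otsuka et al. has $\Sigma=I$, weights $1/\sqrt s$ on a support $S$ of size $s$, and noise variance $\sigma^2$. After standardizing $y$, it has $c_j=(s(1+\sigma^2))^{-1/2}$ on $S$ and $c_j=0$ elsewhere. Their other three simulation settings (Gaussian weights, Toeplitz inputs and input noise) also satisfy Assumption 1 after conditioning on the weights and rescaling.

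**Definition 1 (Filter and refit).** Let $\hat S$ index the $k$ largest absolute sample Pearson correlations $|r_j|$ between $x_j$ and $y$. With the same training data $(X,\mathbf y)$, let $\hat w$ minimize
$$n^{-1}\|\mathbf y-Xw\|^2+\lambda\|w\|^2$$
over vectors supported on $\hat S$. The hit rate on a fixed set $S$ of size $s\ge1$ and the error on an independent test pair are
$$\hat\pi=\frac{|\hat S\cap S|}{s},\qquad \hat R=\mathbb E\big[(y-\hat w^\top x)^2\mid X,\mathbf y\big]=(1-c^\top\hat w)^2+\hat w^\top\Gamma\hat w .$$

The zero predictor has error one, so we call $1-\hat R$ the *gain*. Multiplying errors by $1+\sigma^2$ gives the units of the baseline teacher. In limiting statements, $n/d\to\gamma\in(0,\infty)$, $s/d\to a$ and $k/d\to p$. Throughout, $C$ denotes a constant that depends only on the parameter $K$ of the statement at hand.

## 3 Related work

Fan and Lv (2008) gave conditions under which correlation screening retains the whole support, and Genovese et al. (2012) compared its support recovery with that of the Lasso. Wang et al. (2020) obtained exact limiting true and false positive proportions for a family of selectors that includes marginal screening. Their formulas, like that of Otsuka et al. (2026), assume independent Gaussian inputs and proportional dimensions.

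Ridge risk on a fixed set of inputs is well understood (Dicker, 2016; Hastie et al., 2022). Jeng and Bai (2026) use this theory to decide when refitting after selection helps, with the selection made on separate source data. In genetics, Dudbridge (2013) and Zhao and Zou (2022) calculate the accuracy of thresholded marginal weights. They account for selection through truncated Gaussian moments but do not refit jointly. Cui and Lu (2026) analyze two fits on one sample in which the first-stage predictions enter the second loss, which covers selection of observations. We know of no earlier exact error formula for Definition 1.

Our proofs condition a Gaussian design on its product with one vector, a device familiar from approximate message passing (Bayati and Montanari, 2011). We also use a Gaussian Hölder inequality of Chen et al. (2015) and chi-squared identities from pre-test estimation (Judge and Bock, 1978). Lemma 2 is a standard type of deterministic equivalent. We include a proof by the method of Pastur and Shcherbina (2011).

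## 4 Hit rate with correlated inputs in any dimension

Both the hit rate and the prediction error will be expressed through one Gaussian vector.

**Definition 2 (Gaussian scores).** Let $u\sim\mathcal N(c,\Gamma/n)$, and set
$$Z_j=\frac{\sqrt n\,u_j}{\sqrt{1-c_j^2}},\qquad \mu_j=\frac{\sqrt n\,c_j}{\sqrt{1-c_j^2}},\qquad p_j(b)=\Pr(|Z_j|>b)=\Phi(\mu_j-b)+\Phi(-\mu_j-b)$$
for $b\ge0$. Let $\tau\ge0$ be the unique solution of $\sum_{j=1}^dp_j(\tau)=k$, and put $J=\{j:|Z_j|>\tau\}$.

**Theorem 1 (Finite-sample hit rate).** *Under Assumption 1, suppose $\max_jc_j^2\le1-1/K$. For every $1\le k\le d$, every set $S$ of size $s$, and every $\ell\ge\log(ed)$,*
$$\Big|\hat\pi-\frac1s\sum_{j\in S}p_j(\tau)\Big|\le C\left(\sqrt{\frac{L\ell}{s}}+\frac{\ell}{\sqrt n}\right)$$
*with probability at least $1-Ce^{-\ell}$.*

Appendix A.2 contains the proof. For the baseline teacher, $\mu_j$ vanishes off $S$ and tends on $S$ to
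$$\alpha=\sqrt{\frac{\gamma}{a(1+\sigma^2)}}.$$
The limiting hit rate therefore satisfies $\pi=\Phi(\alpha-\tau)+\Phi(-\alpha-\tau)$ and $p=a\pi+2(1-a)\Phi(-\tau)$. Eliminating $\tau$ recovers Theorem 1 of Otsuka et al.

In general, the formula is consistent whenever $L\log d=o(s)$ and $\log d=o(\sqrt n)$. None of $n,d,s,k$ need be proportional, and $\Sigma$ may be singular or have growing norm. Adding $\log d_{\rm out}$ to $\ell$ makes the bound simultaneous over $d_{\rm out}$ outputs.

Correlation can change the behavior of the filter qualitatively.

**Corollary 1 (Toeplitz inputs).** *In the baseline teacher, take $\Sigma_{ij}=r^{|i-j|}$ with $0<r<1$ and a uniformly random support, and let $a,p\in(0,1)$. Let $\xi_l\sim\mathrm{Bernoulli}(a)$, $l\in\mathbb Z$, and $g\sim\mathcal N(0,1)$ be independent, and put*
$$M=\sqrt{\frac{\gamma}{av}}\sum_{l\in\mathbb Z}r^{|l|}\xi_l,\qquad v=1+\sigma^2+\frac{2ar}{1-r}.$$
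*Then $\hat\pi\to\pi=\Pr(|M+g|>\tau\mid\xi_0=1)$ in probability, where $\Pr(|M+g|>\tau)=p$. If $p=a$ and $\gamma\to\infty$, then $\pi\to1$ when $r\le1/3$, while $\limsup\pi<1$ when $r>1/3$.*

The proof is in Appendix A.3. Otsuka et al. observed excess error at large data scales with $r=0.5$ and suggested that selection was responsible. At that value, a filter of the true support size misses a positive fraction of the support however large $\gamma$ becomes.

## 5 Prediction error when selection and fitting share one sample

The hit rate counts the relevant inputs that survive. The prediction error also depends on how far selection has inflated their sample correlations, and the vector $u$ records this.

Write $\Gamma_J$ for the principal submatrix on $J$. Define $\theta\in(0,1]$, $P$ and $\zeta$ by
$$P=(\theta\Gamma_J+\lambda I)^{-1},\qquad \theta+\frac{\theta}{n}\operatorname{tr}(\Gamma_JP)=1,\qquad \zeta=\frac{\theta^2}{n}\operatorname{tr}(\Gamma_J^2P^2).\tag{1}$$
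The left side of the middle equation increases strictly in $\theta$, so its solution is unique. Also $\zeta\le1-\theta$. Set
$$\mathcal R(u)=\left(1-\frac{c_J^\top Pu_J}{1+u_J^\top Pu_J}\right)^2+\frac{u_J^\top P\Gamma_JPu_J}{(1-\zeta)(1+u_J^\top Pu_J)^2}.\tag{2}$$

**Theorem 2 (Same-sample prediction error).** *Under Assumption 1, suppose that $n/d$, $k/d$ and $\lambda$ lie in $[1/K,K]$ and that $K^{-1}I\preceq\Gamma\preceq\Sigma\preceq KI$. There is a function $u$ of the sample, with law $\mathcal N(c,\Gamma/n)$, such that*
$$\mathbb E\,|\hat R-\mathcal R(u)|\le \frac{C\log n}{\sqrt n}.$$

Appendix A.4 contains the proof. The theorem describes both the mean and the distribution of the error, with no sparsity or delocalization condition on the teacher. For independent inputs, (2) reduces to three scalar moments.

**Corollary 2 (Closed form).** *Let $\Sigma=I$ and $p\in(0,1]$. Suppose the empirical law of $(\sqrt n\,c_j)_j$ converges weakly and in second moment to that of $M$, where $h=\mathbb EM^2/\gamma\in(0,1)$. Put $Z=M+g$ with $g$ an independent standard normal, choose $\tau$ with $\Pr(|Z|>\tau)=p$, and define*
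$$\rho=p/\gamma,\qquad m_i=\gamma^{-1}\,\mathbb E\big[M^{2-i}Z^i\,\mathbf 1\{|Z|>\tau\}\big],\quad i=0,1,2.$$
*Parametrize $\lambda>0$ by $\lambda=(1-t)(1-\rho t)/t$ with $0<t<\min(1,1/\rho)$, and put $\eta=tm_0$. Then*
$$\hat R\to R(p,\lambda)=(1-\beta)^2+\beta^2F,$$
*where*
$$\beta=\frac{tm_1}{(1-\eta)(1-\rho t+tm_2)+t^2m_1^2},\qquad F=\frac{\dfrac{m_2}{m_1^2}(1-\eta)^2+\dfrac{2\eta-\eta^2}{m_0}-1}{1-\rho t^2}.\tag{3}$$
*The convergence holds in $L^1$ for each $\lambda$, and in probability uniformly on compact sets of positive penalties.*

The proof is in Appendix A.5. By the *tuned* error we mean $\inf_{\lambda>0}R(p,\lambda)$.

If selection were independent of $g$, the moments would satisfy $m_1=m_0$ and $m_2=m_0+\rho$. Formula (3) would then give the error $(1-2tm_0+t^2m_0)/(1-\rho t^2)$. Its minimum over $t$ is $1-G(m_0,\rho)$, where
$$G(m,\rho)=\frac{2m^2}{m+\rho+\sqrt{(m+\rho)^2-4\rho m^2}}.\tag{4}$$
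With $m_0=\pi/(1+\sigma^2)$, this is Corollary 1 of Otsuka et al. in our units. We call it the *plug-in formula*. It is exact at $p=1$, so naive ridge regression has tuned error
$$R_{\rm naive}=1-G(h,1/\gamma).$$
For $p<1$ the two moment identities generally fail. The next section measures the consequences.

## 6 A sharp threshold for the benefit of filtering

We now use Corollary 2 to decide when filtering is worthwhile. Let $M=0$ with probability $1-a$ and $M=M_*$ otherwise. We consider *equal weights*, $M_*=\alpha$, and *Gaussian weights*, $M_*\sim\mathcal N(0,\alpha^2)$. In both cases
$$h=\frac1{1+\sigma^2},\qquad \alpha^2=\frac{\gamma h}{a}=\lim\frac{n}{s(1+\sigma^2)}.$$
At fixed $\alpha$ and $\sigma$, small $a$ means a small data scale.

Let $\chi^2_\nu(\delta)$ denote a chi-squared variable with $\nu$ degrees of freedom and mean $\nu+\delta$. Define
$$q_\nu=\Pr(\chi_\nu^2>\tau^2),\qquad \pi_\nu=\alpha^{-2}\,\mathbb E\big[M_*^2\,\mathbf 1\{\chi^2_\nu(M_*^2)>\tau^2\}\big].$$
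For equal weights, $\pi_1$ is the hit rate and $q_1$ is the false positive rate.

**Theorem 3 (Sharp threshold).** *Let $\alpha_c^2=2\log2$ for equal weights and $\alpha_c^2=2^{2/3}-1$ for Gaussian weights. For each positive $\alpha\ne\alpha_c$ there is $a_0>0$ such that the following hold for all $0<a<a_0$ and all $\sigma>0$, with $\gamma=a\alpha^2(1+\sigma^2)$.*

1. *If $\alpha<\alpha_c$, then $R(p,\lambda)>R_{\rm naive}$ for every $p\in(0,1)$ and every $\lambda>0$.*
2. *If $\alpha>\alpha_c$, then $R(p,\lambda)<R_{\rm naive}$ for some $p\in(0,1)$ and $\lambda>0$.*

*Moreover, fix any $\alpha,\tau>0$ and let $p=\Pr(|Z|>\tau)$. As $a\to0$, uniformly in $\sigma>0$,*
$$\frac{1-\inf_\lambda R(p,\lambda)}{1-R_{\rm naive}}\to\frac{\pi_3^2}{q_3},\qquad\text{whereas}\qquad \frac{G(m_0,\rho)}{1-R_{\rm naive}}\to\frac{\pi_1^2}{q_1}.\tag{5}$$

Appendix A.6 contains the proof. In this limit, reusing the sample replaces one degree of freedom by three. For equal weights this has two consequences.

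First, the plug-in gain can be wrong by any factor. Writing $\phi=\Phi'$, we have
$$q_3=q_1+2\tau\phi(\tau),\qquad \pi_3=\pi_1+\frac{\phi(\tau-\alpha)-\phi(\tau+\alpha)}{\alpha}.$$
As $\tau\to\infty$, Mills' ratio gives $q_3/q_1\sim\tau^2$ and $\pi_3/\pi_1\sim\tau/\alpha$. The second limit in (5) divided by the first therefore tends to $\alpha^2$, which can be any positive number.

Second, the plug-in formula can recommend a harmful filter. At $\alpha=\alpha_c$ we have $\pi_1=1-\phi(0)\tau+O(\tau^3)$ and $q_1=1-2\phi(0)\tau+O(\tau^3)$. Hence $\pi_1^2>q_1$ at some $\tau$, and this persists for slightly smaller $\alpha$. There, for small $a$, the plug-in formula predicts an improvement although every selection rate and penalty gives a loss.

## 7 Discussion

The Gaussian scores describe both stages of the sparse translator. Their marginal laws give the hit rate under correlation, and their selected values give the error after refitting. For very sparse equal weights, filtering becomes useful at $n=(2\log2)(1+\sigma^2)s$. At the reference noise level $\sigma=5$ of Otsuka et al., this is about 36 samples per relevant input.

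All our results assume Gaussian data. Theorem 2 also assumes proportional dimensions and a well-conditioned covariance, and we do not claim that $\mathcal R(u)$ concentrates for every such covariance. Theorem 3 concerns independent inputs and small $a$. The corresponding threshold under spatial correlation, and the accuracy of these formulas on fMRI recordings, remain to be determined.

## A Supplementary Materials

### A.1 Separating the scores from the rest of the sample

Write $X=\mathbf yc^\top+E$. The rows of $E$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of $\mathbf y$. Let $\bar y$ be the sample mean and $\nu=\|\mathbf y-\bar y\mathbf 1\|/\sqrt n$. Choose an orthonormal basis of $\mathbb R^n$, depending only on $\mathbf y$, with
$$e_1=\mathbf 1/\sqrt n,\qquad e_2=(\mathbf y-\bar y\mathbf 1)/(\nu\sqrt n).$$
The vectors $g_i=E^\top e_i$ are again independent $\mathcal N(0,\Gamma)$ and independent of $\mathbf y$. Define
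$$u=c+g_2/\sqrt n,\qquad H=\frac1n\sum_{i\ne2}g_ig_i^\top .$$
Then $u\sim\mathcal N(c,\Gamma/n)$ is independent of $H$, and
$$X^\top e_1=\sqrt n\,\bar yc+g_1,\qquad X^\top e_2=\sqrt n\,(u+(\nu-1)c),\qquad X^\top e_i=g_i\quad(i\ge3).\tag{6}$$
Ranking by $|r_j|$ is the same as ranking by $|T_j|$, where (6) gives
$$T_j:=\frac{\sqrt n\,r_j}{\sqrt{1-r_j^2}}=\frac{Z_j+(\nu-1)\mu_j}{\nu_j},\qquad \nu_j^2=\frac{\sum_{i\ge3}g_{ij}^2}{n\Gamma_{jj}}.\tag{7}$$
Here $n\nu^2\sim\chi^2_{n-1}$ and $n\nu_j^2\sim\chi^2_{n-2}$. Since $cc^\top\preceq\Sigma$ and $\Gamma_{jj}\ge1/K$, we also have
$$\|\mu\|^2\le KLn,\qquad \operatorname{Cov}(Z)\preceq KL\,I.\tag{8}$$

**Lemma 1.** *Let $I_j=\mathbf 1\{Z_j\in B_j\}$ for fixed Borel sets $B_j$, and let $V=\sum_j\operatorname{Var}I_j$. With probability at least $1-2e^{-\ell}$,*
$$\Big|\sum_j(I_j-\mathbb EI_j)\Big|\le2\sqrt{KLV\ell}+2KL\ell .$$

*Proof.* We use Theorem 1 of Chen et al. (2015). If a Gaussian vector $Z$ has unit variances and covariance at most $rI$, with $r\geq 1$, then
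$$\mathbb E\prod_jf_j(Z_j)\le\prod_j\big(\mathbb Ef_j(Z_j)^r\big)^{1/r}$$
for nonnegative measurable $f_j$. Take $r=KL$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\Big(z\sum_j(I_j-\mathbb EI_j)\Big)\le e^{rz^2V}\qquad\text{for }|z|\le1/r.$$
Apply Chernoff's bound with $|z|=\min\{1/r,\sqrt{\ell/(rV)}\}$. ∎

### A.2 Proof of Theorem 1

We may assume that $L\ell/s$ and $\ell/\sqrt n$ are below a small constant depending on $K$, since otherwise the claim is trivial.

**Step 1: the $k$th Gaussian score.** Put
$$N(b)=\sum_jp_j(b),\qquad N_S(b)=\sum_{j\in S}p_j(b),\qquad V(b)=\sum_jp_j(b)(1-p_j(b)).$$
We have $-p_j'(b)=\phi(b-\mu_j)+\phi(b+\mu_j)\le1$. The inequality $2\phi\ge\Phi(1-\Phi)$ and the subadditivity of $x(1-x)$ on nonnegative arguments give $-p_j'\ge p_j(1-p_j)/2$. Thus
$$-N'(b)\ge V(b)/2,\qquad |V(b)-V(b')|\le|N(b)-N(b')|.\tag{9}$$

Let $V=V(\tau)$ and $\Delta=9(\sqrt{KLV\ell}+KL\ell)$. Define $0\le\tau_-\le\tau\le\tau_+\le\infty$ by
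$$N(\tau_-)=\min(k+\Delta,d),\qquad N(\tau_+)=\max(k-\Delta,0).$$
By (9), $V(\tau_\pm)\le V+\Delta$. At either threshold, the deviation in Lemma 1 is therefore at most $2\sqrt{KLV\ell}+\Delta/2+4KL\ell<\Delta$. Hence the $k$th largest $|Z_j|$ lies in $[\tau_-,\tau_+]$ with probability at least $1-4e^{-\ell}$. If $\tau_-=0$ or $\tau_+=\infty$, the corresponding bound is automatic.

We claim that
$$N_S(\tau_-)-N_S(\tau_+)\le C\sqrt{L\ell s}.\tag{10}$$
If $V\le s$, the left side is at most $2\Delta\le C\sqrt{L\ell s}$. If $V>s$, then $\Delta\le V/2$, so (9) gives $-N'\ge V/4$ on $[\tau_-,\tau_+]$. It follows that $\tau_+-\tau_-\le8\Delta/V\le C\sqrt{L\ell/s}$. Now (10) follows from $|N_S'|\le s$.

**Step 2: passing to Pearson scores.** Gaussian and chi-squared tail bounds show that, with probability at least $1-Ce^{-\ell}$,
$$|\nu-1|+\max_j|\nu_j-1|\le C\sqrt{\ell/n},\qquad \max_j|Z_j-\mu_j|\le2\sqrt\ell .$$
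By (7), $|T_j-Z_j|\le\epsilon(|Z_j|+\sqrt\ell)$ for all $j$, where $\epsilon=C\sqrt{\ell/n}\le1/2$. Thus the ratio of $|T_j|+\sqrt\ell$ to $|Z_j|+\sqrt\ell$ lies in $[1-\epsilon,1+\epsilon]$. The same holds for their $k$th largest values.

Define deterministic $b_\pm$ by $b_\pm+\sqrt\ell=e^{\pm3\epsilon}(\tau_\pm+\sqrt\ell)$. Since $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$, with probability at least $1-Ce^{-\ell}$ we have
$$\{j:|Z_j|>b_+\}\subseteq\hat S\subseteq\{j:|Z_j|\ge b_-\}.\tag{11}$$

**Step 3: counting.** The density of $\log(|Z_j|+\sqrt\ell)$ is at most
$$\sup_{b\ge0}\,(b+\sqrt\ell)\big(\phi(b-\mu_j)+\phi(b+\mu_j)\big)\le C(|\mu_j|+\sqrt\ell).$$
By (8), moving from $\tau_\pm$ to $b_\pm$ changes the expected number of selected indices in $S$ by at most
$$C\epsilon\big(\sqrt{sLn}+s\sqrt\ell\big)\le C\big(\sqrt{L\ell s}+s\ell/\sqrt n\big).$$
Apply Lemma 1 to the intersections of $S$ with the two outer sets in (11). Each count is within $C\sqrt{L\ell s}$ of its mean. By (10), both are then within $C(\sqrt{L\ell s}+s\ell/\sqrt n)$ of $N_S(\tau)$. Dividing by $s$ completes the proof. ∎

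### A.3 Proof of Corollary 1

Here $L\le(1+r)/(1-r)$. For a uniformly random support, the frequency of each finite pattern in its indicator sequence converges in probability to the Bernoulli$(a)$ frequency. Truncating the geometric sums has uniformly small error. Consequently the unstandardized response variance tends to $v$, we have $\max_j|c_j|=O(s^{-1/2})$, and the empirical law of $(\mathbf 1\{j\in S\},\mu_j)$ tends to that of $(\xi_0,M)$.

The function $b\mapsto\Pr(|M+g|>b)$ is continuous and strictly decreasing, so the thresholds converge. Theorem 1, applied conditionally on $S$, gives the first claim.

Now let $p=a$ and $\gamma\to\infty$. The rescaled score $\sqrt{av/\gamma}\,|M+g|$ tends to $\xi_0+U$, where $U=\sum_{l\ne0}r^{|l|}\xi_l$. Almost surely $0<U<2r/(1-r)$, and both endpoints belong to the support of $U$.

If $r\le1/3$, the event that the rescaled score exceeds one differs from $\{\xi_0=1\}$ with probability tending to zero. It is nested with the selection event, which has probability $a$. Hence $\pi\to1$.

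If $r>1/3$, suppose that $\pi\to1$ along a subsequence. Since $p=a$, the false positive rate then tends to zero. The rescaled thresholds are bounded, and any limit point $b$ satisfies $\Pr(1+U<b)=\Pr(U>b)=0$. This forces $2r/(1-r)\le b\le1$, a contradiction. ∎

### A.4 Proof of Theorem 2

The set $J$ is independent of $H$, but $\hat S$ need not be. We first treat a fixed set, and then show that the coordinates on which $J$ and $\hat S$ can disagree have little influence.

**Lemma 2.** *Fix a set $J$. Let $Q=(H_J+\lambda I)^{-1}$ and $U=Q\Gamma_JQ$, and define $P,\zeta$ by (1). For fixed unit vectors $v,v'$,*
$$\mathbb E|v^\top(Q-P)v'|+\mathbb E\Big|v^\top\Big(U-\frac{P\Gamma_JP}{1-\zeta}\Big)v'\Big|\le\frac C{\sqrt n}.$$

*Proof.* Drop the subscript $J$. Write $H=W^\top W/n$ with $W=W_0\Gamma^{1/2}$, where $W_0$ is standard Gaussian with $n-1$ rows. Since $\|Q\|\le1/\lambda$ and $\|WQ\|\le\sqrt{n/\lambda}$, differentiation shows that $Q$ and $U$ are $C/\sqrt n$-Lipschitz functions of $W_0$ in Frobenius norm. By the Gaussian Poincaré inequality, $v^\top Qv'$ and $v^\top Uv'$ have variance at most $C/n$. For the same reason, the bounded variables
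$$\vartheta=1-\frac{\operatorname{tr}(HQ)}n=1-\frac{\operatorname{tr}(I-\lambda Q)}n\in(0,1],\qquad \omega=\frac{\operatorname{tr}(HU)}n=\frac{\operatorname{tr}(\Gamma Q)-\lambda\operatorname{tr}U}n$$
have variance at most $C/n^2$. It remains to compute the means.

For $z\ge0$, put $Q_z=(H+\lambda I+z\Gamma)^{-1}$. Gaussian integration by parts in each row of $W$ gives
$$I-(\lambda I+z\Gamma)\mathbb EQ_z=\mathbb E[HQ_z]=\Gamma\,\mathbb E\Big[\Big(1-\frac{\operatorname{tr}(HQ_z)}n\Big)Q_z-\frac{Q_z+Q_zHQ_z}n\Big].\tag{12}$$
At $z=0$ this yields $\mathbb EQ=(\bar\vartheta\Gamma+\lambda I)^{-1}+O(1/n)$ in operator norm, where $\bar\vartheta=\mathbb E\vartheta$. Taking traces shows that $\bar\vartheta$ solves the equation for $\theta$ up to $O(1/n)$. The left side of that equation has derivative at least one. Therefore $\bar\vartheta=\theta+O(1/n)$ and $\mathbb EQ=P+O(1/n)$.

Differentiating the exact identity (12) at $z=0$ gives
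$$-\Gamma\,\mathbb EQ+\lambda\,\mathbb EU=\Gamma\,\mathbb E[\omega Q-\vartheta U]+O(1/n).$$
Hence $\mathbb EU=(1+\mathbb E\omega)P\Gamma P+O(1/n)$. Substituting this into the definition of $\omega$,
$$(1+\mathbb E\omega)\Big(1+\frac\lambda n\operatorname{tr}(\Gamma P^2)\Big)=1+\frac1n\operatorname{tr}(\Gamma P)+O(1/n).$$
By (1), the right side is $1/\theta+O(1/n)$. The second factor on the left is at least one and equals $(1-\zeta)/\theta$. Thus $1+\mathbb E\omega=(1-\zeta)^{-1}+O(1/n)$. ∎

Note also that $(1-\zeta)^{-1}\le1/\theta=1+\operatorname{tr}(\Gamma_JP)/n\le C$. For the rest of the proof we may take $n$ large.

**Step 1: a narrow band.** Use Appendix A.2 with $\ell=\log(edn)$. By (8), $\|\mu\|^2\le Cd$. Markov's inequality gives $k\tau^2\le d+\|\mu\|^2$, so $\tau\le C$. At least half of the $|\mu_j|$ are at most $C$, so $-N'\ge d/C$ on $[0,\tau+1]$. Since $\Delta\le C\sqrt{d\ell}$, we obtain $\tau_+-\tau_-\le C\sqrt{\ell/n}$, and therefore
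$$b_+-b_-\le\delta:=C\log n/\sqrt n .$$
Put
$$J_+=\{j:|Z_j|\ge b_-\},\qquad B=\{j:b_-\le|Z_j|\le b_+\}.$$
Call a set $A$ *admissible* if $J_+\setminus B\subseteq A\subseteq J_+$. The set $J$ is always admissible. By (11), $\hat S$ is admissible with probability at least $1-C/n$.

**Lemma 3.** *Let $v=Du+v_0$, where the matrix $D$ and the vector $v_0$ depend only on $(J_+,H)$ and have norm at most $C$. Then $\mathbb E\|v_B\|^2\le C\delta$.*

*Proof.* Fix $j$, and let $\Pr_j$ and $\mathbb E_j$ denote conditioning on $H$ and $(u_l)_{l\ne j}$. Conditionally, $Z_j$ is Gaussian with some mean $m$ and variance $\varsigma^2=1/(\Gamma_{jj}(\Gamma^{-1})_{jj})\in[1/K,1]$. For $0\le b\le b_+$, the conditional density of $|Z_j|$ at $b$ is at most
$$\frac2\varsigma\,\phi\Big(\frac{b-|m|}\varsigma\Big)\le C\,\Phi\Big(\frac{|m|-b}\varsigma\Big)\le C\Pr\nolimits_j(|Z_j|\ge b).$$
The first inequality holds because the Gaussian hazard rate is bounded on $(-\infty,C]$. Integrating over the band gives
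$$\Pr\nolimits_j(j\in B)\le C\delta\Pr\nolimits_j(j\in J_+).$$

On the event $\{j\in J_+\}$, the conditioning determines the whole set $J_+$. On that event we can thus write $v_j=a_ju_j+a_j'$, with conditionally fixed coefficients and $|a_j|\le C$. In particular, $(a_j')^2\le2v_j^2+Cu_j^2$ there. On $\{j\in B\}$ we have $u_j^2\le C/n$. Consequently
$$\mathbb E_j[v_j^2\mathbf 1\{j\in B\}]\le C\delta\big((a_j')^2+1/n\big)\Pr\nolimits_j(j\in J_+)\le C\delta\,\mathbb E_j[v_j^2+u_j^2+1/n].$$
Take expectations, sum over $j$, and use $\mathbb E\|u\|^2\le C$. ∎

**Step 2: three quadratic forms.** By (6), the quantities
$$\|X^\top X/n-H-uu^\top\|\qquad\text{and}\qquad\|X^\top\mathbf y/n-u\|$$
are $O(n^{-1/2})$ in every fixed $L^q$ norm. For a set $A$, let $Q_A$ be $(H_A+\lambda I)^{-1}$ padded with zeros. The resolvent identity, which applies uniformly in $A$ because $\lambda\ge1/K$, and the Sherman–Morrison formula give
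$$\hat w=\frac{Q_{\hat S}u}{1+u^\top Q_{\hat S}u}+O(n^{-1/2})$$
in the same sense. Define
$$f(A)=\big(c^\top Q_Au,\ u^\top Q_Au,\ u^\top Q_A\Gamma Q_Au\big),\qquad \Psi(f)=\Big(1-\frac{f_1}{1+f_2}\Big)^2+\frac{f_3}{(1+f_2)^2}.$$
It follows that $\mathbb E|\hat R-\Psi(f(\hat S))|\le C/\sqrt n$.

**Step 3: replacing the selected set.** Let $\mathcal E$ be the event that $\hat S$ is admissible and $\|H\|+\|u\|\le C$. Standard Gaussian norm bounds give $\Pr(\mathcal E^c)\le C/n$.

Put $Q=Q_{J_+}$. For admissible $A$, let $A'=J_+\setminus A\subseteq B$. Block inversion gives
$$Q-Q_A=Q_{\cdot,A'}(Q_{A',A'})^{-1}Q_{A',\cdot},\qquad \|(Q_{A',A'})^{-1}\|\le\|H\|+\lambda,$$
where double subscripts denote blocks of $Q$. On $\mathcal E$, the vector $e=(Q-Q_A)u$ therefore satisfies
$$\|e\|\le C\|(Qu)_B\|,\qquad |v^\top e|\le C\|(Qv)_B\|\,\|(Qu)_B\|\quad\text{for all }v.$$
The coordinates of $f(J_+)-f(A)$ are $c^\top e$, $u^\top e$ and $2u^\top Q\Gamma e-e^\top\Gamma e$. Hence, on $\mathcal E$ and simultaneously for all admissible $A$,
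$$\|f(J_+)-f(A)\|\le C\big(\|(Qc)_B\|^2+\|(Qu)_B\|^2+\|(Q\Gamma Qu)_B\|^2\big).$$
Lemma 3 applies to all three terms. Taking $A=\hat S$ and $A=J$ yields
$$\mathbb E\big[\|f(\hat S)-f(J)\|\,\mathbf 1_{\mathcal E}\big]\le C\delta .$$

**Step 4: conclusion.** Let
$$f^*=\Big(c_J^\top Pu_J,\ u_J^\top Pu_J,\ \frac{u_J^\top P\Gamma_JPu_J}{1-\zeta}\Big),$$
so that $\Psi(f^*)=\mathcal R(u)$. Lemma 2, applied conditionally on $u$, gives $\mathbb E\|f(J)-f^*\|\le C/\sqrt n$.

On $\mathcal E$, the vectors $f(\hat S)$, $f(J)$ and $f^*$ lie in a bounded subset of $\{f_2\ge0\}$, where $\Psi$ is Lipschitz. Both $\Psi(f(\hat S))$ and $\mathcal R(u)$ are always at most $C(1+\|u\|^2)$. By Cauchy–Schwarz, the event $\mathcal E^c$ thus contributes at most $C/\sqrt n$. Adding the errors proves the theorem. ∎

### A.5 Proof of Corollary 2

The hypotheses give $\max_j|c_j|\to0$ and $\|c\|^2\to h<1$, so Theorem 2 applies. Write $\sqrt n\,u=\sqrt n\,c+\Gamma^{1/2}\mathbf g$ with $\mathbf g$ standard normal. The matrix $\Gamma^{1/2}-I$ has rank one and norm at most one, so $\|\Gamma^{1/2}\mathbf g-\mathbf g\|=O_P(1)$.

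By the law of large numbers, the empirical law of $(\sqrt n\,c_j,\sqrt n\,u_j)$ converges in probability to that of $(M,Z)$, together with its second moments. The thresholds converge, and $|Z|$ has no atoms. Therefore
$$\big(\|c_J\|^2,\ c_J^\top u_J,\ \|u_J\|^2,\ |J|/n\big)\to(m_0,m_1,m_2,\rho).$$
The first identity in (13) below shows that $m_1>0$.

All but at most one of the eigenvalues of $\Gamma_J=I-c_Jc_J^\top$ equal one. From (1) we obtain $\theta/(\theta+\lambda)\to t$, $\theta\to1-\rho t$ and $\zeta\to\rho t^2$. The Sherman–Morrison formula gives
$$\theta Pu_J=t(u_J+\kappa c_J)+o_P(1),\qquad \kappa=\frac{tm_1}{1-\eta}.$$
Consequently
$$\theta f_1^*\to\kappa,\qquad \theta(1+f_2^*)\to1-\rho t+tm_2+tm_1\kappa,\qquad \theta^2f_3^*\to\frac{t^2(m_2+2\kappa m_1+\kappa^2m_0)-\kappa^2}{1-\rho t^2}.$$
Thus $f_1^*/(1+f_2^*)\to\beta$ and $f_3^*/(f_1^*)^2\to F$, which proves convergence in probability.

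Finally, $\|\hat w\|^2\le\|\mathbf y\|^2/(n\lambda)$ gives uniform integrability. Together with $\|\partial_\lambda\hat w\|\le\|\hat w\|/\lambda$, it also gives uniformity on compact sets of penalties. ∎

### A.6 Proof of Theorem 3

We first locate the threshold for the ratio in (5).

**Lemma 4.** *If $\alpha<\alpha_c$, then $\pi_3^2/q_3$ decreases strictly from one as $\tau$ increases from zero, and $\pi_1^2<q_1$ for all small $\tau>0$. If $\alpha>\alpha_c$, then $\pi_3^2>q_3$ for some $\tau>0$.*

*Proof.* Let $Y\sim\chi^2_3$ have density $f_Y$, and put $z=\tau^2$. Then $\pi_3=\mathbb E[\psi(Y)\mathbf 1\{Y>z\}]$, where for equal and Gaussian weights respectively
$$\psi(z)=e^{-\alpha^2/2}\,\frac{\sinh(\alpha\sqrt z)}{\alpha\sqrt z},\qquad \psi(z)=(1+\alpha^2)^{-3/2}\exp\frac{\alpha^2z}{2(1+\alpha^2)}.$$
The first is the likelihood ratio of $\chi_3^2(\alpha^2)$ to $\chi^2_3$. The second follows by averaging such ratios over $M_*$ with weight $M_*^2/\alpha^2$. In both cases $\psi$ is increasing and convex, $\mathbb E\psi(Y)=1$, and $\psi(0)-1/2$ has the sign of $\alpha_c-\alpha$. Differentiation gives
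$$\frac{d}{dz}\log\frac{\pi_3^2}{q_3}=\frac{f_Y(z)}{q_3}\left(1-\frac{2\psi(z)}{\mathbb E[\psi(Y)\mid Y>z]}\right).$$
The bracket tends to $1-2\psi(0)$ as $z\to0$. This proves the claim for $\alpha>\alpha_c$.

For monotonicity when $\alpha<\alpha_c$, it suffices to show that
$$\mathbb E[\psi(Y)\mid Y>z]\le\mathbb E\psi(z+Y)\le\psi(z)/\psi(0).$$
The density of $Y$ is log-concave, so its survival function is too. Hence $\Pr(Y>z+z')\le\Pr(Y>z)\Pr(Y>z')$, which gives the first inequality.

The second is an equality for Gaussian weights. For equal weights, take $v\in\mathbb R^3$ with $\|v\|^2=z$ and $\mathbf g\sim\mathcal N(0,I_3)$. Convexity and the symmetry $\mathbf g\mapsto-\mathbf g$ give
$$\mathbb E\psi(z+\|\mathbf g\|^2)\le\mathbb E\psi(\|v+\mathbf g\|^2).$$
For every $v\in\mathbb R^3$ we have $\psi(\|v\|^2)=\psi(0)\,\mathbb E_\omega e^{\alpha\omega^\top v}$, with $\omega$ uniform on the unit sphere. The right side above therefore equals $e^{\alpha^2/2}\psi(z)=\psi(z)/\psi(0)$.

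Finally, at $\tau=0$ the $\tau$-derivatives of $q_1$ and $\pi_1$ are $-2\phi(0)$ and $-2\alpha^{-2}\mathbb E[M_*^2\phi(M_*)]=-2\phi(0)\psi(0)$. Thus $q_1-\pi_1^2$ has positive derivative there when $\psi(0)>1/2$. ∎

**Step 1: the moments.** For $Z\sim\mathcal N(m,1)$ and bounded measurable $f$, Judge and Bock (1978) give
$$\mathbb E[Zf(Z^2)]=m\,\mathbb Ef(\chi_3^2(m^2)),\qquad \mathbb E[Z^2f(Z^2)]=\mathbb Ef(\chi^2_3(m^2))+m^2\,\mathbb Ef(\chi_5^2(m^2)).\tag{13}$$
Put $\bar p_\nu=\Pr(\chi_\nu^2(M^2)>\tau^2)$, which lies in $[q_\nu,q_\nu+a]$. Then
$$m_0=h\pi_1,\qquad m_1=h\pi_3,\qquad m_2=h\pi_5+\bar p_3/\gamma,\qquad \rho=\bar p_1/\gamma\le m_2 .$$
Let $\varepsilon=h^2\gamma=ha\alpha^2$, and define
$$A=\frac{m_2}{m_1^2}=\frac{\bar p_3+a\alpha^2\pi_5}{\varepsilon\pi_3^2},\qquad A'=\frac{\rho}{m_0^2}=\frac{\bar p_1}{\varepsilon\pi_1^2}.$$
Since $A'\eta^2=\rho t^2<1$, every penalty satisfies
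$$\eta^2<\varepsilon\,\pi_1^2/q_1.\tag{14}$$
Cauchy–Schwarz gives $A\ge1/m_0>1$, so the numerator of $F$ is positive. Minimizing $(1-\beta)^2+\beta^2F$ over all real $\beta$ then shows that
$$1-R(p,\lambda)\le\frac1{1+F}\le\frac1{A(1-\eta)^2}\le\frac{\varepsilon\,\pi_3^2}{q_3(1-\eta)^2}.\tag{15}$$

Write $G_0=1-R_{\rm naive}$ and $A_0=1/\varepsilon+1/h=(1+a\alpha^2)/\varepsilon$. Formula (4) gives
$$A_0=\frac1{G_0}+\frac{G_0}{\varepsilon},\qquad G_0=(1+o(1))\,\varepsilon.\tag{16}$$
Here and below, $o(1)$ refers to $a\to0$ and is uniform in $\sigma$.

**Step 2: proof of (5) and part 2.** Fix $\tau$. By (14) and (15), the gain is at most $(1+o(1))\varepsilon\pi_3^2/q_3$, uniformly in $\lambda$. To attain this bound, take
$$t=\frac{m_1}{m_2(1-m_1)+\rho m_1}.$$
Then $\rho t<1$ and $t\le m_1/\rho\le a\alpha^2/q_1=o(1)$, so this $t$ corresponds to a positive penalty. It satisfies $1-\rho t+tm_2=tm_2/m_1\ge1$. Since $A\to\infty$, formula (3) gives $\beta=(1+o(1))/A$ and $F=(1+o(1))A$. The gain is
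$$2\beta-\beta^2(1+F)=\frac{1+o(1)}{A}=(1+o(1))\,\frac{\varepsilon\pi_3^2}{q_3}.$$
With (16), this proves the first limit in (5). Since $m_0/\rho=o(1)$, formula (4) gives $G(m_0,\rho)=(1+o(1))/A'$, which proves the second. Part 2 now follows from Lemma 4.

**Step 3: part 1 for small thresholds.** Let $\alpha<\alpha_c$. By Lemma 4, choose $\tau_0>0$ such that $\pi_1^2<q_1$ on $(0,\tau_0]$. On this interval we also have $\pi_3^2<q_3$ and $\pi_5\ge\pi_3\ge\pi_3^2$. Therefore
$$A>A_0,\qquad A'\ge1/\varepsilon,\qquad m_0\le h .$$
Inserting these inequalities into (3) and using the identity in (16), we obtain
$$1+F>\frac{A_0-2\eta/\varepsilon}{1-\eta^2/\varepsilon}=\frac1{G_0}+\frac{(\eta-G_0)^2}{G_0(\varepsilon-\eta^2)}\ge\frac1{G_0}.$$
The denominators are positive by (14). By (15), the gain is strictly below $G_0$ for every penalty.

**Step 4: part 1 for the remaining thresholds.** Lemma 4 gives $\delta_0>0$ such that $\pi_3^2/q_3\le1-\delta_0$ for all $\tau\ge\tau_0$.

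We also have $\sup_\tau\pi_1^2/q_1<\infty$. For equal weights this follows from $\pi_1\le2\Phi(\alpha-\tau)$ and Gaussian tail estimates. For Gaussian weights it follows from $\pi_1\le\pi_3=\Pr((1+\alpha^2)\chi_3^2>\tau^2)$ and $\alpha^2<1$.

Hence (14) gives $\eta=o(1)$ uniformly in $\tau$ and $\lambda$. By (15), the gain is at most $(1-\delta_0+o(1))\varepsilon$, uniformly in $\tau\ge\tau_0$ and $\lambda>0$. By (16), this is smaller than $G_0$ once $a$ is below a constant depending only on $\alpha$ and the weight model. ∎
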